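\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Regret}{\mathsf{Regret}}
\newcommand{\Loss}{\mathsf{L}}
\newcommand{\Proj}{\mathsf{P}}
\newcommand{\loc}{\Gamma_{\mathsf{loc}}}
\newcommand{\lel}{\lesssim_{\lambda}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{Dominating the NPMLE in Poisson Empirical Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Teh, Jabbour and Polyanskiy found that small pre-trained transformers can outperform the non-parametric maximum likelihood estimator (NPMLE) in Poisson empirical Bayes. We ask how much room the NPMLE leaves, and whether that room can be used without losing elsewhere. We first show that the NPMLE overfits widely spread priors. With $n$ observations, its regret is at least $h^{3/2}n^{-1-o(1)}$ for a Gamma, lognormal or uniform prior of scale $h=n^\alpha$, $0<\alpha<2$, and at least $n^{-1+3/(2\beta+1)-o(1)}$ for the fixed Pareto prior of index $\beta>1$. We then construct, for every large $n$, an explicit estimator with strictly smaller regret than the NPMLE at every prior $\pi\ne\delta_0$ that meets a weak moment condition, which holds for all priors on $[0,e^n]$. The same estimator has regret at most $n^{-1+o(1)}$ at the Gamma and lognormal priors above and at Pareto priors with $\beta\ge2$. It comes from a safeguard that can be placed around any estimator, including a trained network. Finally, for bounded priors with mean at least $1/n$, we show that there is a pre-training distribution under which every sufficiently well trained model beats the NPMLE at all of them.
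\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
The NPMLE is the standard of comparison in non-parametric empirical Bayes (EB). It needs no tuning, and versions of it are minimax optimal, up to logarithmic factors, over the usual classes of priors \cite{JPW,SW}. Teh, Jabbour and Polyanskiy \cite{TJP} nevertheless found that a small transformer, pre-trained on synthetic data, often has lower error, even on priors unlike its training priors.

There are two ways to read this finding. The network may be making a trade, winning on the priors that were tested and losing on others. Or the NPMLE may be wasting information, as the usual estimator of a normal mean vector does \cite{JS}. Minimax rates cannot tell these readings apart. In this work we prove that the NPMLE does waste information. On ordinary priors of large scale it loses a power of $n$, and this loss can be recovered with no trade.

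\textit{Poisson-EB task.} Let $\theta_1,\dots,\theta_n$ be i.i.d.\ from an unknown prior $\pi$ on $[0,\infty)$, and let $X_i\sim\mathrm{Poi}(\theta_i)$ independently given the $\theta_i$. Write $p_\theta(x)=e^{-\theta}\theta^x/x!$ and $f_\pi=\int p_\theta\,d\pi$. An oracle who knows $\pi$ uses the posterior mean
\[
\theta_\pi(x)=(x+1)\frac{f_\pi(x+1)}{f_\pi(x)}.
\]
An estimator is any map $\Gamma:\mathbb Z_{\ge0}^n\to\mathbb R^n$. When $\pi$ has a finite mean, the mean squared error of $\Gamma$ exceeds that of the oracle by
\[
\Regret(\Gamma,\pi)=\frac1n\,\E\sum_{i=1}^n\bigl(\Gamma_i(X_1,\dots,X_n)-\theta_\pi(X_i)\bigr)^2 .
\]
As in \cite{TJP}, the NPMLE rule is $\hat\theta_i=\theta_{\hat\pi}(X_i)$, where $\hat\pi$ maximizes $\prod_if_Q(X_i)$ over all priors $Q$.

\textit{Dominating the NPMLE.} Our results hold for $n$ sufficiently large.
\begin{enumerate}
\item In Section~\ref{sec:npmle}, we prove a lower bound on the loss of the NPMLE at individual priors. It applies wherever $f_\pi$ is roughly constant, and not too small, across many noise standard deviations. Smoothness of the prior does not help the NPMLE.
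\item In Section~\ref{sec:beat}, we turn an arbitrary estimator $\Gamma$ into an estimator $\Gamma^\sharp$ that beats the NPMLE at every prior $\pi\neq\delta_0$ satisfying a weak moment condition. On smooth, widely spread priors, $\Gamma^\sharp$ keeps the regret of $\Gamma$ up to a small remainder. Taking $\Gamma$ to be a locally smoothed Robbins estimator gives Table~\ref{tab:rates}.
\item In Section~\ref{sec:pretrain}, we deduce that pre-training on a suitable prior-on-priors also achieves domination, over bounded priors with mean at least $1/n$.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Regret up to factors $n^{o(1)}$. The scale is $h=n^\alpha$ with $0<\alpha<2$. The last column is a single estimator, which is given no information about the prior.}
\label{tab:rates}
\medskip
\begin{tabular}{lcc}
\toprule
Prior & NPMLE, at least & Dominating estimator, at most\\
\midrule
Gamma, Weibull or lognormal of scale $h$ & $h^{3/2}/n$ & $1/n$\\
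Uniform or Beta on $[0,h]$ & $h^{3/2}/n$ & $h/n$\\
Fixed Pareto of index $\beta\ge2$ & $n^{-1+3/(2\beta+1)}$ & $1/n$\\
\bottomrule
\end{tabular}
\end{table}

For example, at the fixed prior with density $2\theta^{-3}$ on $[1,\infty)$, the NPMLE has regret at least $n^{-2/5-o(1)}$, while an estimator that dominates it has regret at most $n^{-1+o(1)}$.

\section{Related work}
\textbf{Pre-trained estimators and inadmissibility.}
The theory in \cite{TJP} shows that transformers can approximate the Robbins and NPMLE rules. Cannella, Teh, Han and Polyanskiy \cite{CTHP} show that ideal pre-training attains the minimax regret for bounded priors up to a logarithmic factor. The closest results to ours are two inadmissibility theorems. Ignatiadis and Kankanala \cite{IK} treat the NPMLE in the Gaussian compound problem, and \cite{CTHP} treat the support-constrained Poisson NPMLE. Neither statement quantifies the improvement. We show that a dominating estimator can improve the exponent of $n$.

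\textbf{Regret of classical estimators.}
Poisson-EB goes back to Robbins \cite{Rob}, and the NPMLE to Kiefer and Wolfowitz \cite{KW}. Sharp minimax rates for light tails are in \cite{PW,JPW}. Under a bounded $\beta$th moment, $\beta>1$, Shen and Wu \cite{SW} prove that the minimax regret is $n^{-1+3/(2\beta+1)}$ up to logarithms. A regularized leave-one-out NPMLE attains this rate, and the Robbins estimator does not. Brick, Han, Mart\'inez Le\'on and Shen \cite{BHMS} obtain regret $h^{3/2}/n$ up to logarithms over priors on $[0,h]$ by minimizing an unbiased risk estimate. They also show that monotone empirical risk minimization can be polynomially worse at the uniform prior. Our lower bounds say that the NPMLE pays these worst-case rates even at very easy priors. In contrast, it does adapt to finitely supported priors \cite{ZV}.

\textbf{Smoothing.}
Smoothing is an old remedy in EB; see \cite{BGR} for the Robbins estimator and \cite{Efron,Kim} for estimates of the prior. We know of no earlier proof that it can gain a power of $n$ over the NPMLE while dominating it.

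\textbf{Techniques.}
We choose bandwidths by Lepski's method \cite{Lep}, in the form given in \cite{GN}. Our safeguard uses the fact that the loss of an estimator can be certified more accurately than a general signal can be estimated. This fact underlies honest confidence balls \cite{Li,RV}, and the split-sample quadratic statistic is in the tradition of \cite{BR}. Local approximation of Poisson mixtures at scale $\sqrt x$ is used in \cite{SW}. Gaussian versions of \eqref{eq:bayes} and Lemma~\ref{lem:npmle}(i) appear in \cite{JZ}.

\section{Preliminaries}
\subsection{Notation}
Put $\lambda=\log n$, $S=\sum_iX_i$, $f=f_\pi$ and $\hat f=f_{\hat\pi}$. Let $N(x)$ be the number of observations equal to $x$, and let $u(x)=nf(x)$ be its mean. We write $X$ for a generic observation and $\nabla v(x)=v(x+1)-v(x)$. For a set $I$ of values, let
\[
N_I=\sum_{x\in I}N(x),\qquad \Loss_I(\Gamma)=\sum_{i:X_i\in I}\bigl(\Gamma_i-\theta_\pi(X_i)\bigr)^2 .
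\]
Without a subscript, $\Loss$ is the sum over all $i$, so that $\Regret=\E\Loss/n$. The relation $A\lesssim B$ means $A\le CB$, and $A\lel B$ means $A\le C\lambda^CB$, for a constant $C$.

\subsection{Test priors}
Domination will hold on the class
\[
\mathcal P_n=\bigl\{\pi\ne\delta_0:\ \E\theta<\infty,\ \ \E[\log^2(1+X)\mid X\ge1]\le n^3\bigr\}.
\]
Each fixed prior $\pi\ne\delta_0$ with a finite mean lies in $\mathcal P_n$ for large $n$. For $n\ge3$, so does every prior $\pi\neq\delta_0$ on $[0,e^n]$. Indeed, given $\theta$ and $X\ge1$, the count $X$ is stochastically smaller than $1+\mathrm{Poi}(\theta)$, and $y\mapsto\log^2(e+y)$ is concave on $[0,\infty)$.

Polynomial gains will hold on the following priors.

\begin{definition}\label{def:tame}
A probability density $g$ on $(0,\infty)$, with tail $\bar G(t)=\int_t^\infty g$, is \emph{tame with exponent $\gamma\in(1,2]$} if it has two properties.
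\begin{enumerate}
\item It is $C^\infty$ outside a finite set $E\ni0$, and for each $\kappa\ge1$ there is $C_\kappa$ such that, for $t\notin E$,
\[
|g^{(\kappa)}(t)|\le C_\kappa\,g(t)\Bigl(1+\log_+\frac1{g(t)}\Bigr)^{C_\kappa}\dist(t,E)^{-\kappa}.
\]
The right side is read as zero where $g=0$.
\item There are $C,t_0>0$ with $\bar G(t_0)>0$ and $\bar G(rt)\le Cr^{-\gamma}\bar G(t)$ for all $t\ge t_0$ and $r\ge1$.
\end{enumerate}
Fix such a $g$ and $\alpha\in[0,2)$. Let $h=n^\alpha$, and let $\pi_n$ have density $h^{-1}g(\cdot/h)$. The \emph{critical scale} $s_n$ is the solution of
\[
n\,\pi_n\bigl((s_n,\infty)\bigr)=\sqrt{s_n}.
\]
We call $(\pi_n)$ a \emph{tame sequence} if $s_n\ge n^c$ for some $c>0$ and all large $n$.
\end{definition}

For large $n$ we have $t_0h\le s_n\le n^2$, so the last requirement is automatic when $\alpha>0$. Direct differentiation verifies the examples in Table~\ref{tab:rates}. Gamma, Weibull and lognormal densities are tame with $E=\{0\}$ and $\gamma=2$. Beta densities are tame with $E=\{0,1\}$ and $\gamma=2$. The Pareto density $\beta t^{-\beta-1}\one\{t>1\}$, $\beta>1$, is tame with $E=\{0,1\}$ and $\gamma=\min(\beta,2)$. For this density, $\alpha=0$ gives $s_n=n^{2/(2\beta+1)}$.

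\section{Understanding the NPMLE}\label{sec:npmle}
Near the value $s$, Poisson noise has standard deviation about $\sqrt s$. The next theorem says that the NPMLE loses order $s$ per window of that length, however many observations the window holds. It assumes nothing about $f$ outside the interval considered.

\begin{theorem}\label{thm:floor}
For each $K\ge1$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $1\le s\le n^2$, and let $I\subset[s/2,2s]$ be an interval of integers with $|I|\ge\lambda^3\sqrt s$. Let $\pi$ be any prior such that, for some $m\ge\lambda^5$,
\[
m\le\sqrt s\,u(x)\le Km\qquad\text{for all }x\in I.
\]
Then $\Loss_I(\hat\theta)\ge c|I|\sqrt s$ with probability at least $1-e^{-c\lambda^2}$.
\end{theorem}

\begin{corollary}\label{cor:floor}
For every tame sequence, $\Regret(\hat\theta,\pi_n)\ge s_n^{3/2}n^{-1-o(1)}$.
\end{corollary}

Theorem~\ref{thm:floor} covers discrete priors too, such as a uniform prior on a grid of spacing at most $\sqrt s$. It also shows that the NPMLE can be worse than no shrinkage at all. For the exponential prior with mean $h=n^\alpha$, the estimator $X_i$ has regret $h/(h+1)<1$, whereas the regret of the NPMLE diverges when $2/3<\alpha<2$.

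All proofs are in Appendix~\ref{app:proofs}; here is the idea of this one. The NPMLE satisfies \cite{Simar,Lindsay}
\begin{equation}\label{eq:kkt}
D(\theta):=\sum_{i=1}^n\frac{p_\theta(X_i)}{n\hat f(X_i)}\le1\quad\text{for all }\theta\ge0,\qquad D=1\text{ on the finite support of }\hat\pi .
\end{equation}
If $\hat\theta$ were very accurate in a window, then $f/\hat f$ would be nearly constant there. This forces $\hat\pi$ to have an atom in the window, and it makes $D$ nearly proportional to one plus smoothed sampling noise. With constant probability that noise is larger at a nearby point than anywhere in the window, which contradicts \eqref{eq:kkt}.

\section{Beating the NPMLE}\label{sec:beat}
Throughout, $a$ is a sufficiently large absolute constant. It is fixed in Lemma~\ref{lem:main}.

\subsection{A locally smoothed Robbins estimator}
For each power of two $1\le s\le n^3$, the \emph{octave} of scale $s$ is $\{x:s\le x+1<2s\}$. Halve it repeatedly down to length $b_s$, the largest power of two not exceeding $\max(1,\sqrt s/\lambda^2)$. The octave and all intervals obtained in this way are \emph{blocks} of scale $s$. The shortest are \emph{cells}. A block $I$ consists of $k_I=|I|/b_s$ cells. Let $\bar I=I\cup\{1+\max I\}$.

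Let $\Proj_I$ be the orthogonal projection in $\ell^2(\bar I)$ onto polynomials of degree at most $d=\lceil\lambda\rceil$. Put $\hat u_I=\Proj_IN$ and $\mu_I=\min_I\hat u_I$. Call $I$ \emph{flat} if $\mu_I>0$ and $\max_{\bar I}|\hat u_I|\le\lambda^3\mu_I$. For $x\in I$ define
\[
T_I(x)=\begin{cases}(x+1)\,\hat u_I(x+1)/\hat u_I(x)&I\text{ flat},\\ x&\text{otherwise},\end{cases}
\qquad\qquad r_I=\frac{\lambda^as}{|I|\sqrt{N_I}} .
\]
The estimator $\loc$ treats an observed value $x$ as follows. It runs through the blocks containing $x$, from shortest to longest, and intersects the intervals $[T_I(x)-r_I,T_I(x)+r_I]$. It returns the midpoint of the last nonempty intersection. If $x$ lies in no block, it returns $x$.

\begin{theorem}\label{thm:loc}
For every tame sequence, $\Regret(\loc,\pi_n)\le hn^{-1+o(1)}$. If $E=\{0\}$, then $\Regret(\loc,\pi_n)\le n^{-1+o(1)}$.
\end{theorem}

\subsection{A safeguard for any estimator}
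We compute two numbers from the data. The number $F$ certifies that the loss of the NPMLE is large, and the number $U$ certifies that the loss of a local fit is small.

\textbf{Lower certificate.}
A block $I$ is \emph{crowded} if $\lambda^{13}\le s\le n^2$, $|I|\ge s^{3/4}$, and there is $\nu\ge\lambda^a/\sqrt s$ such that $\nu\le\hat u_J\le2\nu$ on $\bar J$ for all cells $J\subset I$. If a crowded block exists, let $F$ be the maximum of $|I|\sqrt s$ over crowded blocks. The \emph{core} is the union of the octaves of scale at most $F^{0.97}$. It contains the maximizing block, because that block has $F\ge s^{5/4}$. Note also that $\lambda^{16}\le F\le n^3$.

\textbf{Upper certificate.}
Let $N'$ and $N''$ be the count functions of the first $\lfloor n/2\rfloor$ observations and of the rest, each rescaled to have mean $u$. For a block $I$, with $J$ ranging over its cells, put
\[
\Delta_Iv=(\Proj_Jv-\Proj_Iv)_J\in\bigoplus_J\ell^2(\bar J),\qquad
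Q_I=\langle\Delta_IN',\Delta_IN''\rangle,\qquad
\hat\sigma_I^2=\max_J\max_{\bar J}|\hat u_J|+\frac1{b_s}.
\]
Thus $Q_I$ measures the detail in $u$ that one polynomial on $I$ misses. Set $U_I=sN_I$ if $I$ is not flat, and
\[
U_I=s\min\Bigl\{N_I,\ \frac{\hat\sigma_I^2}{\mu_I^2}\bigl(|Q_I|+\hat\sigma_I^2\sqrt{k_I}\bigr)\Bigr\}\qquad\text{if $I$ is flat}.
\]
Let $U$ be the minimum of $\sum_IU_I$ over partitions of the core into blocks. Fix a minimizing partition, and put $z_i=T_I(X_i)$ when $X_i$ lies in its block $I$. Let $\mathcal B$ be the Euclidean ball with center $z$ and squared radius $\lambda^aU$. Its coordinates are the indices $i$ with $X_i$ in the core.

\textbf{The estimator $\Gamma^\sharp$.}
Start from a very slightly shrunken NPMLE,
\[
\tilde\theta_i=\hat\theta_i-n^{-7}\log(1+S).
\]
Say that the \emph{gate is open} if a crowded block exists, $\lambda^{a+1}U\le F$, and $S\le e^n$. If the gate is closed, let $\Gamma^\sharp=\tilde\theta$. If it is open, replace the core coordinates of $\tilde\theta$ by the Euclidean projection onto $\mathcal B$ of the core coordinates of $\Gamma$.

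\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $n_0$ such that the following hold.
\begin{enumerate}
\item[(a)] For all $n\ge n_0$, all estimators $\Gamma$ and all $\pi\in\mathcal P_n$,
\[
\Regret(\Gamma^\sharp,\pi)\le\Regret(\hat\theta,\pi)-n^{-9}\,\PP(S\ge1)<\Regret(\hat\theta,\pi).
\]
\item[(b)] For every tame sequence with exponent $\gamma$, uniformly in $\Gamma$,
\[
\Regret(\Gamma^\sharp,\pi_n)\le\min\Bigl\{\Regret(\Gamma,\pi_n),\ \frac{s_n^{3/2-(\gamma-1)/100}}n\Bigr\}+o\Bigl(\frac{s_n^{2-\gamma}}n\Bigr).
\]
\end{enumerate}
\end{theorem}

By Corollary~\ref{cor:floor}, $\Gamma^\sharp$ improves on the NPMLE by a power of $n$ along every tame sequence, whatever $\Gamma$ is. When $\gamma=2$, the safeguard adds only $o(1/n)$ to the regret of $\Gamma$. The choice $\Gamma=\loc$ gives Table~\ref{tab:rates}. One may also take $\Gamma$ to be a trained transformer, with no assumption on its weights.

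The gate opens on smooth data because an octave of scale $s$ contributes about $s^{17/12}$ at most to $U$, while a crowded one gives $F$ of about $s^{3/2}$. Under any prior the certificates fail with probability $O(n^{-100})$. The shrinkage in $\tilde\theta$ pays for those failures.

\subsection{What pre-training can achieve}\label{sec:pretrain}
Pre-training on a prior-on-priors $\Pi$ draws $\pi\sim\Pi$, generates $n$ pairs $(\theta_i,X_i)$ from $\pi$, and minimizes the expected squared error. We call this expectation the \emph{population training loss}.

\begin{corollary}\label{cor:pretrain}
Let $n\ge n_0$ and $1\le H\le e^n$. Let $\mathcal K$ be the set of priors on $[0,H]$ with mean at least $1/n$. There are a distribution $\Pi$ on $\mathcal K$ and a tolerance $\tau>0$, both depending on $n$ and $H$, with the following property. If $\Gamma$ takes values in $[0,H]^n$ and its population training loss is within $\tau$ of the minimum over all estimators, then for every $\pi\in\mathcal K$,
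\[
\Regret(\Gamma,\pi)<\Regret(\hat\theta,\pi)\qquad\text{and}\qquad\Regret(\Gamma,\pi)\le\Regret(\loc^\sharp,\pi)+\frac1n .
\]
\end{corollary}

With $H=n^2$, such a model beats the NPMLE throughout $\mathcal K$. It does so by a factor of at least $\sqrt h\,n^{-o(1)}$ at the uniform prior on $[0,h]$, for each $h=n^\alpha$ with $0<\alpha<2$.

\section{Conclusion, limitation and future work}
The NPMLE fits sampling noise at the resolution of the Poisson kernel, even when the prior varies on a much longer scale. This can cost a power of $n$. The loss can be detected from the data, so it can be removed without raising the regret anywhere in $\mathcal P_n$.

\textbf{Limitation.}
Our constants and logarithmic factors are large, so the theorems do not cover the sample sizes or the particular networks tested in \cite{TJP}. The polynomial gain requires a polynomially large critical scale. At a fixed bounded prior we prove only the tiny margin in Theorem~\ref{thm:main}(a). The estimator $\Gamma^\sharp$ calls the NPMLE, so it does not explain the speed of transformers. Corollary~\ref{cor:pretrain} is an existence result, with no bound on $\tau$, network size or training time. An explicit training distribution with the same property would be a natural next step.

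\appendix
\section{Technical Proofs}\label{app:proofs}
We take $n$ large throughout. Constants may depend on $K$ in Appendix~\ref{app:floor}, and on the tame sequence and the fixed auxiliary parameters in Appendix~\ref{app:tame}. Elsewhere they are absolute.

\subsection{Basic estimates}
The inequalities $1-1/z\le\log z\le2(\sqrt z-1)$ and Stirling's formula give
\begin{equation}\label{eq:kernel}
e^{-(x-\theta)^2/\theta}\le\frac{p_\theta(x)}{p_x(x)}\le e^{-(\sqrt x-\sqrt\theta)^2},\qquad p_x(x)\asymp(1+x)^{-1/2}.
\end{equation}
Hence $\E[e^{(\sqrt\theta-\sqrt x)^2}\mid X=x]\le1/f(x)$. By Jensen's inequality, for every prior,
\begin{equation}\label{eq:bayes}
|\theta_\pi(x)-x|\le2\sqrt{x\log(1/f(x))}+\log(1/f(x)).
\end{equation}
Every Bayes rule $\theta_\pi$ is nondecreasing, by the Cauchy--Schwarz inequality.

Say that $i$ \emph{has a neighbor} if $|\sqrt{X_i}-\sqrt{X_k}|\le\lambda$ for some $k\ne i$.

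\begin{lemma}\label{lem:npmle}
For every sample, every $i$ and every $\theta\geq0$:
\begin{enumerate}
\item[(i)] $n\hat f(X_i)\ge p_{X_i}(X_i)$, and so $p_\theta(X_i)/(n\hat f(X_i))\le e^{-(\sqrt{X_i}-\sqrt\theta)^2}$;
\item[(ii)] $\sum_k\hat\theta_k=S$;
\item[(iii)] $|\hat\theta_i-X_i|\le3\lambda^2\sqrt{1+X_i}\,\bigl(\one\{i\text{ has a neighbor}\}+n^2e^{-\lambda^2/2}\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $D(X_i)\le1$ and \eqref{eq:kernel}. At a positive atom $\theta$ of $\hat\pi$ we have $D(\theta)=1$ and $D'(\theta)=0$. Therefore $\theta=\sum_kX_kp_\theta(X_k)/(n\hat f(X_k))$. This identity also holds at $\theta=0$. Substituting it in the posterior mean gives
\[
\hat\theta_i=\sum_k\omega_{ik}X_k,\qquad\omega_{ik}=\int\frac{p_\theta(X_i)p_\theta(X_k)}{n\hat f(X_i)\hat f(X_k)}\,d\hat\pi(\theta).
\]
The matrix $\omega$ is symmetric, and its rows sum to one by \eqref{eq:kkt}. This proves (ii). With $\delta=|\sqrt{X_i}-\sqrt{X_k}|$, we have $|X_k-X_i|\le\delta(2\sqrt{X_i}+\delta)$, and (i) gives $\omega_{ik}\le ne^{-\delta^2/2}$. Summing separately over $\delta\le\lambda$ and $\delta>\lambda$ proves (iii).
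\end{proof}

\subsection{The lower bound for the NPMLE}\label{app:floor}
\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Put $w=\sqrt s$, $k=|I|/w\ge\lambda^3$ and $\ell=\lceil\lambda^2w/m\rceil$. The hypotheses imply $s\gtrsim\lambda^6$, $\ell\le w$, $m\le n^2$, and $f\ge n^{-2}$ on $I$. By Chernoff's bound, with probability at least $1-e^{-c\lambda^2}$,
\begin{equation}\label{eq:counts}
\begin{gathered}
\text{any $\ell$ consecutive integers in $I$ hold at least $\ell m/(2w)$ observations,}\\
\text{any $\lceil w\rceil$ consecutive integers in $I$ hold at most $4Km$ observations.}
\end{gathered}
\end{equation}
Steps 1, 3 and 4 take place on this event, on which $\hat f>0$ everywhere. Let $r=f/\hat f$, let $I'$ be the middle two thirds of $I$, and put
\[
V=\sum_{x\in I'}|\nabla\log r(x)|=\sum_{x\in I'}|\log\theta_\pi(x)-\log\theta_{\hat\pi}(x)|.
\]
We show that $V\gtrsim k/\sqrt m$ and then convert this into a bound on the loss.

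Place integer sites $x_j$ at spacing $\lceil w\rceil$ across the middle third of $I$. There are $\asymp k$ sites. For a given site, write $t_x=|x-x_j|/w$ and define
\[
W_j=\{x:t_x\le\lambda\}\subset I',\qquad V_j=\sum_{x\in W_j}\frac{|\nabla\log r(x)|}{(1+t_x)^2}.
\]
Then $\sum_jV_j\lesssim V$. Call the site \emph{calm} if $V_j\le\epsilon/\sqrt m$, where the constant $\epsilon\le1$ is chosen in Step 3. At a calm site,
\begin{equation}\label{eq:calm}
|\log r(x)-\log r(x_j)|\le\epsilon(1+t_x)^2/\sqrt m\le1\qquad(x\in W_j).
\end{equation}

\textbf{Step 1: there is an atom near each calm site.}
By \eqref{eq:calm}, $\hat f\asymp\hat f(x_j)$ on $W_j$. Since $W_j$ contains an observation, Lemma~\ref{lem:npmle}(i) gives $\hat f(x_j)\gtrsim n^{-2}$. For an integer $l$ with $|l|\le\lambda/2$, the lower bound in \eqref{eq:kernel} shows that $\hat\pi$ gives mass $O(w\hat f(x_j))$ to $[x_j+lw,x_j+(l+1)w]$. By the upper bound, this interval contributes $O(e^{-cl^2}\hat f(x_j))$ to $\hat f(x_j)=\int p_\theta(x_j)\,d\hat\pi$. All other $\theta$ contribute at most $e^{-c\lambda^2}=o(\hat f(x_j))$. So there is a constant $A=A(K)$ such that $\hat\pi$ has an atom in $\Theta_j=[x_j-Aw,x_j+Aw]$.

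\textbf{Step 2: the noise is often larger elsewhere.}
Let $\theta_j^*=x_j+A'w$, and let $R_j$ be the set of integers in $[\theta_j^*,\theta_j^*+w]$. By \eqref{eq:kernel}, we can choose the constant $A'>A$ so that $p_\theta(x)\le p_{\theta_j^*}(x)/2$ for all $\theta\in\Theta_j$ and $x\in R_j$. Define
\[
Z_j(\theta)=\sum_{x\in W_j}\Bigl(\frac{N(x)}{u(x)}-1\Bigr)p_\theta(x),\qquad
\mathcal E_j=\Bigl\{Z_j(\theta_j^*)\ge\sup_{\Theta_j}Z_j+m^{-1/2}\Bigr\}.
\]
Consider first the law $\PP_0$ under which the $N(x)$ are independent $\mathrm{Poi}(u(x))$ variables. Let $\PP_1$ be obtained by multiplying the means on $R_j$ by $1+\tau/\sqrt m$, where $\tau$ is a constant and $n$ is so large that $\tau\le\sqrt m$. For all $\theta\in\Theta_j$,
\[
\E_1[Z_j(\theta_j^*)-Z_j(\theta)]\ge\frac\tau{2\sqrt m}\sum_{x\in R_j}p_{\theta_j^*}(x)\ge\frac{c\tau}{\sqrt m}.
\]
For $|\theta-x_j|\le A'w$ we have $\max_xp_\theta(x)\lesssim1/w$ and $\partial_\theta p_\theta(x)=p_\theta(x)(x-\theta)/\theta$. Hence $\mathrm{Var}_1Z_j(\theta)\lesssim1/m$ and $\mathrm{Var}_1Z_j'(\theta)\lesssim1/(mw^2)$. A function is bounded by its absolute value at $x_j$ plus the integral of its absolute derivative, so
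\[
\E_1\sup_{|\theta-x_j|\le A'w}|Z_j(\theta)-\E_1Z_j(\theta)|\le C/\sqrt m .
\]
Here $c$ and $C$ do not depend on $\tau$. For a large enough $\tau$, Markov's inequality gives $\PP_1(\mathcal E_j)\ge1/2$. Also
\[
\E_0\Bigl(\frac{d\PP_1}{d\PP_0}\Bigr)^2=\exp\Bigl(\frac{\tau^2}m\sum_{x\in R_j}u(x)\Bigr)\le e^{2K\tau^2}.
\]
By Cauchy--Schwarz, $\PP_0(\mathcal E_j)\ge e^{-2K\tau^2}/4$.

Group the sites by the residue of $j$ modulo $\lceil3\lambda\rceil$. Each group has $\gtrsim\lambda^2$ sites, and their windows $W_j$ are disjoint. By Chernoff's bound within each group, at least $ck$ of the events $\mathcal E_j$ occur, except with $\PP_0$-probability $e^{-c\lambda^2}$. The actual counts have the law $\PP_0$ conditioned on $\sum_xN(x)=n$, an event of probability $\gtrsim n^{-1/2}$. So the same conclusion holds for them, with a smaller $c$.

\textbf{Step 3: if $\mathcal E_j$ occurs, the site is not calm.}
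Let $x_j$ be calm and $|\theta-x_j|\le A'w$. By Lemma~\ref{lem:npmle}(i), observations outside $W_j$ contribute at most $ne^{-c\lambda^2}$ to $D(\theta)$. Those inside contribute $\sum_{x\in W_j}r(x)p_\theta(x)N(x)/u(x)$. We have $r(x_j)\ge f(x_j)\ge n^{-2}$ and $\sum_{x\notin W_j}p_\theta(x)\le e^{-c\lambda^2}$. Moreover, \eqref{eq:kernel} and \eqref{eq:counts} give
\[
\sum_{x\in W_j}\frac{N(x)}{u(x)}(1+t_x)^2p_\theta(x)\lesssim1 .
\]
Together with \eqref{eq:calm}, these bounds yield
\[
\frac{D(\theta)}{r(x_j)}=1+Z_j(\theta)+O(\epsilon m^{-1/2})+o(m^{-1/2}),
\]
with an implied constant independent of $\epsilon$. Choose $\epsilon$ small. If $\mathcal E_j$ occurred, $D(\theta_j^*)$ would exceed the value of $D$ at the atom from Step 1, contradicting \eqref{eq:kkt}. So at least $ck$ sites are not calm, and
\begin{equation}\label{eq:Vlow}
V\gtrsim k/\sqrt m .
\end{equation}

\textbf{Step 4: passing to the observed values.}
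Put $\phi=\log\theta_\pi$ and $\delta=|\log\theta_{\hat\pi}-\phi|$. Cut $I$ into consecutive bins of $\ell$ integers, discarding a possible remainder. In bin $l$, choose an observed value $y_l$ that minimizes $\delta$. Both Bayes rules are nondecreasing. So for $x\in I'$ in bin $l$,
\[
\delta(x)\le\delta(y_{l-1})+\delta(y_{l+1})+\phi(y_{l+1})-\phi(y_{l-1}).
\]
By \eqref{eq:bayes}, $\phi$ increases by $O(|I|/s)=O(k/w)$ across $I$. If $\ell\ge2$, then $\ell\le2\lambda^2w/m$, and summing gives
\[
V\lesssim\ell\sum_l\delta(y_l)+\lambda^2k/m .
\]
If $\ell=1$, this bound is immediate because every $x\in I$ is some $y_l$. At observed values in $I$, both Bayes rules are $\asymp s$, by \eqref{eq:bayes} and Lemma~\ref{lem:npmle}(iii). By \eqref{eq:counts}, which also gives $N_I\lesssim mk$, and Cauchy--Schwarz,
\[
\ell\sum_l\delta(y_l)\lesssim\frac w{ms}\sum_{X_i\in I}|\hat\theta_i-\theta_\pi(X_i)|\lesssim\sqrt{\frac{k\,\Loss_I(\hat\theta)}{ms}} .
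\]
Since $m\ge\lambda^5$, we have $\lambda^2k/m=o(k/\sqrt m)$. Comparing with \eqref{eq:Vlow} gives $\Loss_I(\hat\theta)\gtrsim ks=|I|\sqrt s$.
\end{proof}

\subsection{Local fits and certificates}
In this subsection the prior is arbitrary. For a block $I$ and a polynomial $P$ of degree at most $d$,
\begin{equation}\label{eq:poly}
\max_I|\nabla P|\lesssim\frac{d^2}{|I|}\max_{\bar I}|P|,\qquad
\max_{\bar I}P^2\lesssim\frac{d^2}{|I|}\sum_{\bar I}P^2 .
\end{equation}
This is trivial if $|I|\le8d^2$. Otherwise, let $M$ be the maximum of $|P|$ on the real interval spanned by $\bar I$. The Markov brothers' inequality gives $|P'|\le2d^2M/|I|$ there. So $|P|\ge M/2$ at no fewer than $|I|/(8d^2)$ points of $\bar I$, and both bounds follow.

By \eqref{eq:poly}, each row of the matrix $\Proj_I$ has $\ell^2$ norm $O(d/\sqrt{|I|})$, $\ell^\infty$ norm $O(d^2/|I|)$ and $\ell^1$ norm $O(d)$. The definition of flatness and \eqref{eq:poly} also give, for every sample,
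\begin{equation}\label{eq:Tx}
|T_I(x)-x|\lel s/|I|\lel\sqrt s\qquad(x\in I).
\end{equation}

Put $M_I=\max_{\bar I}u$ and $\sigma_I^2=M_I+1/b_s$. Call a block \emph{regular} if
\begin{enumerate}
\item[(R1)] on $\bar I$, the function $u$ is uniformly within $n^{-200}$ of a polynomial of degree at most $d$;
\item[(R2)] $M_I\le2\lambda^2\min_Iu$.
\end{enumerate}
Sub-blocks of a regular block are regular.

\begin{lemma}\label{lem:cells}
Every cell satisfies (R1). A cell that contains a point $x_0$ with $f(x_0)\ge n^{-104}$ is regular.
\end{lemma}
\begin{proof}
If $b_s=1$, then (R1) is trivial, and \eqref{eq:bayes} gives
\[
u(x_0+1)/u(x_0)\le(\sqrt{x_0}+\lambda)^2/(x_0+1)\le1+\lambda^2.
\]
Now let $J$ be a cell with $b_s\ge2$, so that $s\ge4\lambda^4$. If $\theta<s/4$, then $p_\theta\le e^{-cs}$ on $\bar J$. If $\theta\ge s/4$, use
\[
p_\theta(x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\theta(e^{\mathrm it}-1)}e^{-\mathrm itx}\,dt .
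\]
The range $|t|>\lambda/\sqrt s$ contributes at most $e^{-c\lambda^2}$. In the remaining range, $|t(x-\min J)|\le1/\lambda$ on $\bar J$. So $e^{-\mathrm itx}$ is within $\lambda^{-d}$ of its Taylor polynomial of degree $d$ at $\min J$. All these errors are smaller than any power of $1/n$. Taking real parts and integrating over the prior proves (R1).

For (R2), let $x\in\bar J$. If $|\sqrt\theta-\sqrt{x_0}|\le\lambda$, then $p_\theta(x)/p_\theta(x_0)$ is a product of at most $\sqrt s/\lambda^2$ factors $1+O(\lambda/\sqrt s)$. For other $\theta$, both probabilities are at most $e^{-(\lambda-1)^2}=o(f(x_0))$. Hence $f(x)=(1+o(1))f(x_0)$.
\end{proof}

\begin{lemma}\label{lem:good}
There is an event $\cG$ of probability $1-O(n^{-100})$ on which the following hold for all blocks $I$.
\begin{enumerate}
\item[(G1)] $f(X_i)\ge n^{-104}$ whenever $X_i<2n^3$.
\item[(G2)] $N_I\lel1+\sum_Iu$, and $\max_{\bar I}|\hat u_I-\Proj_Iu|\lel\sqrt{M_I/|I|}+1/|I|$.
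\item[(G3)] $\bigl|Q_I-\|\Delta_Iu\|^2\bigr|\lel\sigma_I\|\Delta_Iu\|+\sigma_I^2\sqrt{k_I}$.
\item[(G4)] If $I$ satisfies the hypotheses of Theorem~\ref{thm:floor} with $K=6$, then $\Loss_I(\hat\theta)\ge c|I|\sqrt s$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are $O(n^3)$ blocks, so (G1) and (G4) follow from union bounds. For a fixed function $\varphi$ supported on $\bar I$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
|\langle\varphi,N-u\rangle|\lesssim\lambda\Bigl(\sum u\varphi^2\Bigr)^{1/2}+\lambda^2\|\varphi\|_\infty
\end{equation}
except with probability $e^{-c\lambda^2}$. The same holds for $N'$ and $N''$. We use this polynomially many times. Taking $\varphi=\one_I$ and the rows of $\Proj_I$ gives (G2).

The map $\Delta_I$ takes values in the space $\mathcal H$ of tuples $y=(y_J)$ of polynomials of degree at most $d$ on the sets $\bar J$. For $y\in\mathcal H$, extend each $y_J$ by zero and put $y^\flat=\sum_Jy_J$. Then $\langle y,\Delta_IN'\rangle=\langle\varphi,N'\rangle$ with $\varphi=y^\flat-\Proj_Iy^\flat$, and likewise for $N''$ and $u$. Each point lies in at most two sets $\bar J$. Hence $\|\varphi\|_2\lesssim\|y\|$, and $\|\varphi\|_\infty\lel b_s^{-1/2}\|y\|$ by \eqref{eq:poly}.

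Put $v=\Delta_Iu$, $\xi'=\Delta_I(N'-u)$ and $\xi''=\Delta_I(N''-u)$. By \eqref{eq:bern}, $|\langle y,\xi'\rangle|$ and $|\langle y,\xi''\rangle|$ are $\lel\sigma_I\|y\|$ for each fixed $y$. Applying this to an orthonormal basis of $\mathcal H$, whose dimension is at most $(d+1)k_I$, gives $\|\xi'\|\lel\sigma_I\sqrt{k_I}$. Finally,
\[
Q_I-\|v\|^2=\langle v,\xi'\rangle+\langle v+\xi',\xi''\rangle .
\]
Bounding the second term conditionally on the first half of the sample proves (G3).
\end{proof}

By Lemma~\ref{lem:cells} and (G2), every cell $J$ satisfies
\begin{equation}\label{eq:cellfit}
\max_{\bar J}|\hat u_J-u|\lel\sqrt{M_J/b_s}+1/b_s\qquad\text{on }\cG .
\end{equation}
In particular, $\hat\sigma_I^2\lel\sigma_I^2\lel\hat\sigma_I^2$ for every block.

\begin{lemma}\label{lem:main}
For a large enough absolute constant $a$, the following hold on $\cG$ for all blocks $I$.
\begin{enumerate}
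\item[(i)] If $I$ is regular and $N_I\ge1$, then $|T_I-\theta_\pi|\le r_I$ on $I$.
\item[(ii)] If $I$ is regular or $N_I=0$, then $U_I\lel s^{17/12}$.
\item[(iii)] $\sum_{X_i\in I}(T_I(X_i)-\theta_\pi(X_i))^2\le\lambda^aU_I$.
\item[(iv)] If $I$ is crowded, then $u\ge1/\sqrt s$ on $I$ and $\Loss_I(\hat\theta)\ge c|I|\sqrt s$.
\end{enumerate}
\end{lemma}
\begin{proof}
None of the implied constants below depends on $a$. Put $e=u-\hat u_I$ and $n_I=|I|M_I$. On a flat block,
\begin{equation}\label{eq:identity}
u(x)\bigl(\theta_\pi(x)-T_I(x)\bigr)=(x+1)\nabla e(x)+\bigl(x+1-T_I(x)\bigr)e(x).
\end{equation}

(i) Suppose first that $n_I\ge\lambda^{C_1}$, with $C_1$ a large constant. By (R1), (G2) and \eqref{eq:poly},
\[
\max_{\bar I}|e|+|I|\max_I|\nabla e|\lel M_I/\sqrt{n_I}.
\]
By (R2), the block is flat and $\mu_I\ge M_I/(4\lambda^2)$. Now \eqref{eq:identity}, \eqref{eq:Tx} and $N_I\lel n_I$ give $|T_I-\theta_\pi|\lel s/(|I|\sqrt{N_I})$.

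If $n_I<\lambda^{C_1}$, then $N_I\lel1$. By (G1), $M_I\ge n^{-103}$, so (R1), (R2) and \eqref{eq:poly} give $|\nabla u|/u\lel1/|I|$ on $I$. Thus $|\theta_\pi(x)-x|\lel s/|I|$, and \eqref{eq:Tx} gives the same conclusion.

(ii) If $N_I=0$, then $U_I=0$. Otherwise $I$ is regular, and we write $k=k_I$. If $n_I<\lambda^{C_1}k^{5/6}$, then $U_I\le sN_I\lel sk^{5/6}$. In the opposite case $I$ is flat, $\mu_I\ge M_I/(4\lambda^2)$, and $\|\Delta_Iu\|\le\sigma_I$ by (R1). Using (G3) and $\sigma_I^2=M_I(1+k/n_I)$, we get
\[
U_I\lel s\sqrt k\,(1+k/n_I)^2\lesssim sk^{5/6}.
\]
The claim follows from $k\lel\sqrt s$.

(iii) By (G1), \eqref{eq:bayes} and \eqref{eq:Tx}, $|T_I-\theta_\pi|\lel\sqrt s$ at observed values. So the sum is $\lel sN_I$. It remains to prove the second bound in the definition of $U_I$ when $I$ is flat.

For a cell $J\subset I$, put $e_J=\max_{\bar J}|e|+n^{-200}$. By Lemma~\ref{lem:cells}, $e$ is within $O(dn^{-200})$ of the polynomial $\Proj_Ju-\hat u_I$ on $\bar J$. Hence \eqref{eq:poly} gives
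\[
\max_J|\nabla e|\lel e_J/\sqrt s,\qquad b_se_J^2\lel\sum_{\bar J}(\Proj_Ju-\hat u_I)^2+b_sn^{-400}.
\]
At an observed $x\in J$ we claim that $|T_I(x)-\theta_\pi(x)|\lel\sqrt s\,e_J/\mu_I$. If $u(x)\ge\mu_I/2$, this follows from \eqref{eq:identity}. If not, then $e_J\ge\mu_I/2$, and it follows from the bound $\lel\sqrt s$ above. Since $N_J\lel b_s\sigma_I^2$, the sum in (iii) is
\[
\lel\frac{s\sigma_I^2}{\mu_I^2}\sum_Jb_se_J^2
\lel\frac{s\sigma_I^2}{\mu_I^2}\bigl(\|\Delta_Iu\|^2+\sigma_I^2\bigr)
\lel\frac{s\hat\sigma_I^2}{\mu_I^2}\bigl(|Q_I|+\hat\sigma_I^2\sqrt{k_I}\bigr).
\]
The second step uses $\sum_{\bar I}(\hat u_I-\Proj_Iu)^2\lel\sigma_I^2$, from (G2). The third uses (G3).

(iv) We have $\nu b_s\ge\lambda^{a-2}/2$. For large $a$, \eqref{eq:cellfit} first gives $M_J\le3\nu$ for each cell $J\subset I$, and then $u\ge\nu/2$ on $I$. Also $|I|\ge s^{3/4}\ge\lambda^3\sqrt s$. So (G4) applies with $m=\nu\sqrt s/2\ge\lambda^5$.
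\end{proof}

To control exceptional events we use
\[
Y=n^5+3\sum_{X_i<2n^3}(X_i-\theta_\pi(X_i))^2 .
\]
On values below $2n^3$, the losses of $\hat\theta$ and $\loc$ are at most $Y$, by Lemma~\ref{lem:npmle}(iii), \eqref{eq:Tx} and $r_I\lel\sqrt s$. When the gate is open, the loss of $\Gamma^\sharp$ on the core is also at most $Y$, since $\mathcal B$ then has squared radius at most $n^3$. The functions $t\log^2t$ and $t\log^4t$ are bounded on $(0,1]$, so \eqref{eq:bayes} gives $\E Y^2\lesssim n^{11}$. Thus every event $\mathcal A$ satisfies
\begin{equation}\label{eq:Y}
\E[Y\one_{\mathcal A}]\le n^6\,\PP(\mathcal A)^{1/2}.
\end{equation}

\subsection{Domination}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $\eta=n^{-7}$, $q=\PP(S\ge1)>0$ and $\Lambda=\sum_i\theta_i$. The NPMLE has finite risk by Lemma~\ref{lem:npmle}(iii).

\textbf{The gain from shrinkage.}
By Lemma~\ref{lem:npmle}(ii),
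\[
\|\tilde\theta-\theta\|^2-\|\hat\theta-\theta\|^2=n\eta^2\log^2(1+S)-2\eta(S-\Lambda)\log(1+S).
\]
Given the means, $S\sim\mathrm{Poi}(\Lambda)$. The Poisson identity $\E[\Lambda\psi(S)]=\E[S\psi(S-1)]$ \cite{Hud} gives
\[
\E[(S-\Lambda)\log(1+S)]=\E[S\log(1+1/S);\,S\ge1]\ge q\log2 .
\]
Since $\log(1+S)\le\sum_i\log(1+X_i)$ and $\pi\in\mathcal P_n$, we also have $\E\log^2(1+S)\le n^5q$. Differences of mean squared errors equal differences of regrets, so
\begin{equation}\label{eq:gain}
\E\Loss(\tilde\theta)\le\E\Loss(\hat\theta)-(2\log2-1/n)\eta q\le\E\Loss(\hat\theta)-\eta q .
\end{equation}

\textbf{The effect of the gate.}
Suppose that $\cG$ holds and the gate is open. By Lemma~\ref{lem:main}(iii), the ball $\mathcal B$ contains the oracle's vector of estimates on the core. Projection onto $\mathcal B$ cannot increase the distance to that vector. Therefore
\begin{equation}\label{eq:proj}
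\Loss_{\rm core}(\Gamma^\sharp)\le\min\{\Loss(\Gamma),\,4\lambda^aU\}\le4F/\lambda .
\end{equation}
On the other hand, Lemma~\ref{lem:main}(iv) and $S\le e^n$ give
\[
\Loss_{\rm core}(\tilde\theta)\ge\tfrac12\Loss_{\rm core}(\hat\theta)-1\ge cF/2-1>4F/\lambda.
\]
So $\Loss(\Gamma^\sharp)\le\Loss(\tilde\theta)$, except possibly on the event $\mathcal A$ that the gate is open and $\cG$ fails. By \eqref{eq:Y},
\begin{equation}\label{eq:cost}
\E\Loss(\Gamma^\sharp)\le\E\Loss(\tilde\theta)+n^6\,\PP(\mathcal A)^{1/2}.
\end{equation}

We check that the last term is at most $\eta q/2$. If $q\ge n^{-30}$, this follows from $\PP(\mathcal A)=O(n^{-100})$. Suppose $q<n^{-30}$. A crowded block has at least $20$ cells $J$, and each $\bar J$ contains a positive observation. An open gate thus requires at least $10$ positive observations, so $\PP(\mathcal A)\le(nq)^{10}$. The last term of \eqref{eq:cost} is then at most $n^{11}q^5\le\eta q/2$.

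Combining \eqref{eq:gain} and \eqref{eq:cost} and dividing by $n$ gives a gain of at least $n^{-8}q/2\ge n^{-9}q$.
\end{proof}

\subsection{Tame priors}\label{app:tame}
Fix a tame sequence and a small $\epsilon>0$. Let $\rho(x)=\dist(x,hE)\le x$. We have $\PP(X\ge y)\le\pi_n((y/2,\infty))+e^{-cy}$, so the tail condition gives
\begin{equation}\label{eq:tail}
n\PP(X\ge y)\lesssim\sqrt{s_n}\,(y/s_n)^{-\gamma}\qquad(y\ge2s_n).
\end{equation}

\begin{lemma}\label{lem:smooth}
Fix an integer $\kappa\ge1$ and $B,B'>0$. If $1\le x\le n^B$ and $\rho(x)\ge n^{\epsilon/2}\sqrt x$, then
\[
|\nabla^\kappa f(x)|\lel\rho(x)^{-\kappa}f(x+\kappa)+n^{-B'}.
\]
\end{lemma}
\begin{proof}
Write $\rho=\rho(x)$ and $g_h=h^{-1}g(\cdot/h)$. Let $0\le\chi\le1$ be smooth, equal to one for $|\theta-x|\le\rho/4$ and to zero for $|\theta-x|\ge\rho/2$, with $|\chi^{(j)}|\lesssim\rho^{-j}$ for $j\le\kappa$. Where $\chi\ne1$, \eqref{eq:kernel} gives $p_\theta(x+j)\le e^{-cn^\epsilon}$ for $0\le j\le\kappa$. Since $\nabla^\kappa p_\theta(x)=(-\partial_\theta)^\kappa p_\theta(x+\kappa)$, integration by parts yields
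\[
\nabla^\kappa f(x)=\int(\chi g_h)^{(\kappa)}(\theta)\,p_\theta(x+\kappa)\,d\theta+O(e^{-cn^\epsilon}).
\]
For fixed $C$ and all $t\ge0$, we have $t(1+\log_+(1/t))^C\lel t+n^{-B'}$. Tameness and Leibniz's rule therefore give $|(\chi g_h)^{(\kappa)}|\lel\rho^{-\kappa}g_h+n^{-B'}$. Finally, $\int p_\theta(x+\kappa)\,d\theta=1$.
\end{proof}

\textbf{A regular partition.}
Call a block \emph{interior} if $\dist(\bar I,hE)\ge n^\epsilon\max(|I|,\sqrt s)$. Suppose that $I$ is interior and $\max_If\ge n^{-104}$. Apply Lemma~\ref{lem:smooth} with $\kappa=1$ and sum the increments. This gives
\begin{equation}\label{eq:const}
u=(1+o(1))M_I\quad\text{on }\bar I .
\end{equation}
By Newton's forward difference formula, $u$ differs on $\bar I$ from a polynomial of degree $\kappa-1$ by at most
\[
|I|^\kappa\max_{I}|\nabla^\kappa u|\lel n^{1-\epsilon\kappa}+n^{3\kappa+1-B'}.
\]
Choosing first $\kappa$ and then $B'$ large shows that $I$ is regular.

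Let $\mathcal J$ consist of the maximal blocks among cells and interior blocks. It partitions every octave. By (G1) and Lemma~\ref{lem:cells}, on $\cG$ every $I\in\mathcal J$ with $N_I\ge1$ is regular. If $I\in\mathcal J$ is not an entire octave, its parent is not interior, so $\dist(I,hE)\lel n^\epsilon|I|$. Counting blocks of each scale and length gives the first of the bounds
\begin{equation}\label{eq:partition}
|\mathcal J|\lel n^\epsilon,\qquad\qquad
\frac s{|I|}\lel\begin{cases}n^\epsilon&E=\{0\},\\ n^\epsilon\sqrt h&\text{in general}\end{cases}\quad(I\in\mathcal J).
\end{equation}
For the second, note that $\dist(I,hE)\gtrsim s$ if $E=\{0\}$ and $s\ge2$, or if $s\ge Ch$ for a large $C$. In the remaining cases use $s/|I|\lel\sqrt s$.

\begin{lemma}\label{lem:F}
If $\epsilon$ is small enough, then on $\cG$ a crowded block exists and $s_n^{3/2}n^{-5\epsilon}\lesssim F\lesssim s_n^{3/2}$.
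\end{lemma}
\begin{proof}
We first find a block with
\begin{equation}\label{eq:witness}
s_nn^{-2\epsilon}\lesssim s\le n^2,\qquad|I|\asymp sn^{-2\epsilon},\qquad\dist(\bar I,hE)\gtrsim s,\qquad\max_Iu\gtrsim n^\epsilon/\sqrt s .
\end{equation}
Put $y_0=s_nn^{-2\epsilon}$. Suppose that $y_0\ge8h\max(t_0,\max E)$. By the tail condition, $n\pi_n([y_0,Cy_0])\ge\sqrt{s_n}/2$ for a large $C$. So the sum of $u$ over $[y_0/2,2Cy_0]$ is $\gtrsim n^\epsilon\sqrt{y_0}$. Cover this range by blocks of length $\asymp y_0n^{-2\epsilon}$. One of them satisfies \eqref{eq:witness}.

Otherwise $h\gtrsim y_0$. Fix a compact interval $[t_1,t_2]$, disjoint from $E$, on which $g>0$. On the middle half of $[ht_1,ht_2]$ we have $u\gtrsim n/h\ge n^\epsilon/\sqrt h$. Again we obtain \eqref{eq:witness}.

For small $\epsilon$, this block is interior and has $|I|\ge s^{3/4}$. By \eqref{eq:const} and \eqref{eq:cellfit}, all its cell fits equal $(1+o(1))M_I$. So it is crowded, and the lower bound on $F$ follows.

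For the upper bound, take any crowded block. If $s\le4s_n$, then $|I|\sqrt s\le8s_n^{3/2}$. If $s>4s_n$, then Lemma~\ref{lem:main}(iv) and \eqref{eq:tail} give $|I|\sqrt s\le s\sum_Iu\lesssim s_n^{3/2}(s/s_n)^{1-\gamma}\le s_n^{3/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:floor}]
By Lemmas~\ref{lem:main}(iv) and~\ref{lem:F}, $\Loss(\hat\theta)\gtrsim s_n^{3/2}n^{-5\epsilon}$ on $\cG$. Here $\epsilon$ can be arbitrarily small.
\end{proof}

\begin{lemma}\label{lem:far}
For $s_n^{1.45}\le y\le n^3$,
\begin{align}
\E\sum_{X_i\ge y}(X_i-\theta_\pi(X_i))^2&\lel\sqrt{s_n}\,(y/s_n)^{-\gamma}+1/n,\label{eq:far1}\\
\E\sum_{X_i\ge y}(\hat\theta_i-X_i)^2&\lel s_n\sqrt y\,(y/s_n)^{-2\gamma}+1/n.\label{eq:far2}
\end{align}
\end{lemma}
\begin{proof}
Put $\zeta=(\gamma-1)/2\le1/2$. The tail condition gives $\E\theta^{1+\zeta}+\E X^{1+\zeta}\lesssim h^{1+\zeta}\le n^3$. By Cauchy--Schwarz and Markov's inequality,
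\[
\E[(X-\theta)^2\one\{X>t\}\mid\theta]\lesssim(1+\theta)\min(1,\theta/t)^{1/2}\le(1+\theta)(\theta/t)^\zeta .
\]
Also $\E[X;X>t]\le t^{-\zeta}\E X^{1+\zeta}$. So for a large fixed $B$, observations above $n^B$ contribute at most $1/n$ to each expectation. For \eqref{eq:far1} this uses Jensen's inequality, and for \eqref{eq:far2} it uses Lemma~\ref{lem:npmle}(iii).

For $y/2\le x\le4n^B$ we have $\rho(x)\asymp x$. Lemma~\ref{lem:smooth} then gives, for any fixed $B'$,
\begin{equation}\label{eq:lip}
|\nabla f(x)|\lel f(x)/x+n^{-B'}.
\end{equation}
Thus $|\theta_\pi(x)-x|\lel1$ where $f(x)\ge n^{B-B'}$. By \eqref{eq:bayes}, the other $x\le n^B$ contribute at most $1/n$ when $B'$ is large. With \eqref{eq:tail}, this proves \eqref{eq:far1}.

Let $y/2\le x\le2n^B$. If $f(x)\ge n^{-B'/2}$, then \eqref{eq:lip} shows that $f\ge f(x)/2$ on the next $x/\lambda^C$ integers. Hence $f(x)\lel\PP(X\ge x)/x+n^{-B'/2}$ in all cases. For large $B'$, \eqref{eq:tail} gives
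\[
u(x)\lel\sqrt{s_n}\,(x/s_n)^{-\gamma}/x .
\]
Given $X_i=x\in[y,n^B]$, a neighbor of $i$ must lie within $O(\lambda\sqrt x)$ of $x$. So one exists with probability $\lel\sqrt{s_n}(x/s_n)^{-\gamma}/\sqrt x$. By Lemma~\ref{lem:npmle}(iii), the expectation in \eqref{eq:far2} is
\[
\lel\sum_{x\ge y}s_n(x/s_n)^{-2\gamma}x^{-1/2}+1/n,
\]
which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
On $\cG$, let $x$ be an observed value in $I\in\mathcal J$. The block $I$ and its sub-blocks are regular. By Lemma~\ref{lem:main}(i), all intervals in the construction of $\loc$, up to and including that of $I$, contain $\theta_\pi(x)$. The output is therefore within $2r_I$ of $\theta_\pi(x)$. So the loss on the union of the octaves is at most
\[
\sum_{I\in\mathcal J,\,N_I\ge1}4N_Ir_I^2\lel\sum_{I\in\mathcal J}(s/|I|)^2 .
\]
By \eqref{eq:partition}, this is $\lel n^{3\epsilon}h$ in general and $\lel n^{3\epsilon}$ if $E=\{0\}$. The complement of $\cG$ contributes $o(1)$ to the expectation of this loss, by \eqref{eq:Y}. Values in no octave are at least $n^3-1$. By \eqref{eq:far1} and $s_n\le n^2$, their expected loss is $\lel1$. Since $\epsilon$ is arbitrary, the theorem follows.
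\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\cG'=\cG\cap\{S\le e^n\}$. By Markov's inequality, it has probability $1-O(n^{-100})$. Put $\delta=(\gamma-1)/100$.

On $\cG'$, Lemma~\ref{lem:F} shows that the scales in the core are $\lesssim s_n^{1.455}$. Partition the octaves of the core with $s\le s_n^{1.05}$ by $\mathcal J$, and use Lemma~\ref{lem:main}(ii). Leave the others whole, and use $U_I\le sN_I$, (G2) and \eqref{eq:tail}. Since $1.05\cdot17/12=1.4875$,
\[
U\lel n^\epsilon s_n^{1.4875}+s_n^{1.455}+s_n^{3/2-(\gamma-1)/20}.
\]
Recall that $s_n\ge n^c$. For small $\epsilon$ and large $n$, Lemma~\ref{lem:F} now gives
\[
4\lambda^{a+1}U\le s_n^{3/2-\delta}\le F\qquad\text{and}\qquad F^{0.97}\ge y+1,\quad\text{where }y=s_n^{1.45}.
\]
So on $\cG'$ the gate is open, \eqref{eq:proj} holds, and every observation outside the core is at least $y$. Using $Y$ on the complement of $\cG'$, we obtain for every sample
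\[
\Loss(\Gamma^\sharp)\le\min\{\Loss(\Gamma),s_n^{3/2-\delta}\}+2\Loss_{[y,\infty)}(\hat\theta)+2n^{-13}\log^2(1+S)+3Y\one_{(\cG')^c}.
\]
The last two terms have expectation $O(1/n)$, by $\E S\lesssim n^3$ and \eqref{eq:Y}. By Lemma~\ref{lem:far} and $1<\gamma\le2$,
\[
\E\Loss_{[y,\infty)}(\hat\theta)\lel s_n^{0.5-0.45\gamma}+s_n^{1.725-0.9\gamma}+1/n\le2s_n^{2-\gamma-0.075}+1/n .
\]
Hence the three remainder terms, which do not involve $\Gamma$, have expectation $o(s_n^{2-\gamma})$. Take expectations and divide by $n$.
\end{proof}

\subsection{Existence of a pre-training distribution}
\begin{proof}[Proof of Corollary~\ref{cor:pretrain}]
This is the classical complete class argument; compare the minimax theorem in \cite{CTHP}. Let $\mathcal T$ be the set of estimators with values in $[0,H]^n$, with the topology of pointwise convergence. It is compact and convex, and $\mathcal K$ is weakly compact. The mean squared error $R(\Gamma,\pi)$ is jointly continuous on $\mathcal T\times\mathcal K$, because its defining series over samples converges uniformly. It is convex in $\Gamma$.

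Let $\Gamma_0\in\mathcal T$ be $\loc^\sharp$ clipped to $[0,H]^n$. Clipping does not increase the risk on $\mathcal K$. By Sion's theorem \cite{Sion}, the continuous convex--affine function
\[
(\Gamma,\Pi)\mapsto\int\bigl(R(\Gamma,\pi)-R(\Gamma_0,\pi)\bigr)\,d\Pi(\pi)
\]
has a saddle point $(\Gamma^*,\Pi)$. Its value is at most zero, since $\Gamma_0$ is available to the minimizer. Hence $R(\Gamma^*,\pi)\le R(\loc^\sharp,\pi)$ for all $\pi\in\mathcal K$.

Every sample has positive probability under $\Pi$, because $\delta_0\notin\mathcal K$. So $\Gamma^*$ is the posterior mean, which is the unique minimizer of the population training loss. By compactness and continuity, the risk functions of $\tau$-approximate minimizers in $\mathcal T$ converge to that of $\Gamma^*$ as $\tau\to0$, uniformly on $\mathcal K$.

Finally, $\mathcal K\subset\mathcal P_n$, and concavity gives $\PP(S\ge1)\ge\E(1-e^{-\theta})\ge1/(2nH)$ on $\mathcal K$. The margin in Theorem~\ref{thm:main}(a) is therefore bounded away from zero on $\mathcal K$. A small enough $\tau$ gives both inequalities.
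\end{proof}

\end{document}
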